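# A Short Convergence Proof for a Primal-Dual Regularized Interior-Point Method for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems of Dehghani, Goffin and Orban for their primal-dual regularized interior-point method. The method starts in a neighborhood of the central path and uses exact NT or dual HKM directions. One inner-product identity replaces the spectral analysis of the Newton matrix. For fixed positive regularization parameters, the identity also makes their boundedness hypothesis unnecessary: the duality measure is $O(1/k)$, and limit points of the iterates solve a perturbed problem. For parameters that decrease at most geometrically, limit points solve the original problem provided that the steplengths stay bounded away from zero.

## 1 Introduction

Interior-point methods for semidefinite programming (SDP) address the problem

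$$\underset{X\in\mathcal S^n}{\text{minimize}}\ \ C\bullet X\quad\text{subject to}\quad \mathcal AX=b,\ \ X\succeq0, \tag{1}$$

together with its dual

$$\underset{y\in\mathbb R^m,\ Z\in\mathcal S^n}{\text{maximize}}\ \ b^Ty\quad\text{subject to}\quad \mathcal A^*y+Z=C,\ \ Z\succeq0. \tag{2}$$

Here $\mathcal S^n$ is the space of symmetric $n\times n$ matrices, $C\bullet X=\operatorname{tr}(CX)$, and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear. We assume nothing about the rank of $\mathcal A$ or the feasibility of either problem.

Dehghani, Goffin and Orban [DGO12, DGO17] compute search directions from systems with the matrix

$$\begin{bmatrix}-(\mathcal D+\rho I)&\mathcal A^*\\ \mathcal A&\delta I\end{bmatrix},\qquad \rho>0,\ \delta>0, \tag{3}$$

where the positive definite operator $\mathcal D$ depends on the iterate. Their main result is the global convergence of this method. For fixed $\rho$ and $\delta$, it consists of Theorems 2–4 and Corollary 2 of [DGO12]. For decreasing parameters, it is Theorem 5.

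We prove all five statements for the same algorithms. The argument rests on one observation: when $\rho$ and $\delta$ are fixed, the weighted squared infeasibility plus a multiple of the duality measure never increases. This yields an explicit lower bound on the steplength, and convergence follows.

## 2 Motivation and related works

The method extends that of Friedlander and Orban [FO12] for quadratic programming. The analysis in [DGO12] assumes that three sequences $\{r_k\}$, $\{S_k\}$ and $\{Z_k\}$ are bounded. It then writes the Newton equations with Kronecker products, locates the eigenvalues of (3), bounds the inverse, bounds the right-hand side, and so bounds the direction. A steplength is finally derived for each neighborhood condition in turn. Related bounds on regularized Newton matrices appear in [AB11] and [GMO14].

That is the only earlier proof of these theorems that we know. Our numbering and comparisons refer to the March 2012 report; we have not consulted the text of later versions. The present proof is simpler in three ways:

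- It needs no estimate of (3), of its inverse, or of the unscaled direction.
- It verifies all the step conditions with a single convex combination.
- With fixed parameters, it has no boundedness hypothesis to carry.

It also avoids a faulty step. Lemma 5 of [DGO12] uses the inequality $\|H_P(M)\|_F\le\|M\|_F$ for the symmetrization $H_P$ defined below. This fails for $P=\operatorname{diag}(t,1)$ and $M=e_1e_2^T$, where the left-hand side is $t/\sqrt2$.

Several of our ingredients are known. Lemma 2 is the estimate of Monteiro and Zhang [MZ98] for commuting scalings, with the cross term retained as in infeasible methods [Zha98]. Lemma 3 condenses the usual long-step argument from those papers. The passages to the limit follow [DGO12]. We reprove everything that we use.

Lemma 1 is a linearized counterpart of the firm nonexpansiveness behind the proximal-point method [Roc76]. Pougkakiotis and Gondzio [PG20] use nonexpansiveness to prove polynomial complexity of a different regularized SDP method, assuming strict feasibility and full rank. Cummins, Santamaria and O'Donoghue [CSO26] use strong monotonicity to study a different regularized central path. What we believe to be new is the use of Lemma 1 in place of the matrix analysis, and the resulting Theorem 1.

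## 3 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For nonsingular $P$, let

$$H_P(M):=\tfrac12\left[PMP^{-1}+(PMP^{-1})^T\right].$$

This map is linear and preserves the trace. Given $X,Z\succ0$, the *dual HKM* scaling is $P=X^{-1/2}$. The *Nesterov–Todd* (NT) scaling is $P=W^{-1/2}$, where $W\succ0$ solves $WZW=X$.

The duality measure and the residual at $(X,y,Z)$ are

$$\mu:=X\bullet Z/n,\qquad G=(R,p):=(\mathcal A^*y+Z-C,\ b-\mathcal AX).$$

Residuals are measured with the inner product

$$\langle (R,p),(R',p')\rangle_*:=R\bullet R'/\rho+p^Tp'/\delta$$

and its norm $\|\cdot\|_*$.

A *primal-dual solution* is a feasible triple with $X\bullet Z=0$. Such a triple is optimal, because $C\bullet X-b^Ty=X\bullet Z\ge0$ for every feasible triple. A pair $(X,Z)$ *determines* a solution if some $y$ completes it to one.

## 4 The regularized path-following method

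An iterate is $w=(X,r,S,y,Z)$ with $X,Z\succ0$, $r\in\mathbb R^m$ and $S\in\mathcal S^n$. Given a centering parameter $\sigma$ and one of the two scalings, the direction $\Delta w$ solves

$$\mathcal A^*\Delta y+\Delta Z-\rho\Delta X=-R, \tag{4a}$$

$$\mathcal A\Delta X+\delta\Delta y=p, \tag{4b}$$

$$H_P(XZ+\Delta X\,Z+X\,\Delta Z)=\sigma\mu I, \tag{4c}$$

with $\Delta X,\Delta Z\in\mathcal S^n$, $\Delta r=\Delta y-r$ and $\Delta S=\Delta X-S$. These are the systems (43) and (50) of [DGO12]. The right-hand side printed in their reduced NT system (51), (58) does not agree with (50); we treat it as a misprint.

Put $w(\alpha)=w+\alpha\Delta w$, and let $\mu(\alpha)$ and $G(\alpha)$ be the corresponding duality measure and residual. Then $G(\alpha)=G+\alpha\Delta G$, where $\Delta G:=(\mathcal A^*\Delta y+\Delta Z,\,-\mathcal A\Delta X)$. Equations (4a)–(4b) say that

$$G+\Delta G=(\rho\Delta X,\ \delta\Delta y). \tag{5}$$

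The residual and the auxiliary variables therefore obey parallel rules:

$$G(\alpha)=(1-\alpha)G+\alpha(\rho\Delta X,\ \delta\Delta y), \tag{6a}$$

$$(S(\alpha),r(\alpha))=(1-\alpha)(S,r)+\alpha(\Delta X,\ \Delta y). \tag{6b}$$

Fix constants $0<\sigma_{\min}\le\sigma_{\max}<\beta<1$, $0<\gamma_C<1<\bar\gamma_C\le\infty$ and $\gamma_P,\gamma_D,\gamma_R,\gamma_S>0$. The neighborhood $\mathcal N_k$ consists of the points with $X,Z\succ0$ that satisfy a specified subset of

$$\gamma_C\mu\le\lambda_i(XZ)\le\bar\gamma_C\mu\qquad(i=1,\dots,n), \tag{7a}$$

$$\|p-\delta_kr\|\le\gamma_P\mu,\qquad \|R-\rho_kS\|\le\gamma_D\mu, \tag{7b}$$

$$\delta_k\|r\|\le\gamma_R\mu,\qquad \rho_k\|S\|\le\gamma_S\mu. \tag{7c}$$

These are the conditions (52) of [DGO12], evaluated at the iterate itself.

**Algorithm 4.1** (Dehghani, Goffin and Orban)

> **Step 0. [Initialize]** Pick $\rho_0,\delta_0>0$ and $w_0\in\mathcal N_0$. Set $k=0$.
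>
> **Step 1. [Direction]** Pick $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and solve (4) at $w_k$ with $(\rho,\delta)=(\rho_k,\delta_k)$.
>
> **Step 2. [Steplength]** Pick $\rho_{k+1}\in(0,\rho_k]$ and $\delta_{k+1}\in(0,\delta_k]$. Call $\alpha\in(0,1]$ *admissible* if $w_k(\alpha)\in\mathcal N_{k+1}$ and
> $$\mu_k(\alpha)\le(1-\alpha(1-\beta))\mu_k. \tag{8}$$
> Let $\alpha_k$ be the largest admissible value.
>
> **Step 3. [Update]** Set $w_{k+1}=w_k(\alpha_k)$, increase $k$, and return to Step 1.

There are two variants, Algorithms 9.1 and 10.1 of [DGO12].

- The *fixed variant* keeps $\rho_k=\rho$ and $\delta_k=\delta$, and enforces (7a) and (7b).
- The *decreasing variant* enforces (7a) and (7c). It requires $\rho_{k+1}\ge\kappa_\rho\rho_k$ and $\delta_{k+1}\ge\kappa_\delta\delta_k$ for constants $\kappa_\rho,\kappa_\delta\in(0,1)$.

As in [DGO12], the theorems concern an infinite sequence generated with the stopping tolerance set to zero.

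## 5 Convergence analysis

### 5.1 Estimates for one iteration

We drop the index $k$ and abbreviate $\nu:=n/\gamma_C$ and $E:=H_P(\Delta X\Delta Z)$. The first lemma is the only place where the effect of the regularization is estimated.

**Lemma 1.** *If (4a) and (4b) hold, then*

$$\Delta X\bullet\Delta Z=\langle G+\Delta G,\Delta G\rangle_*. \tag{9}$$

*Consequently, for $0\le\alpha\le1$,*

$$\Delta X\bullet\Delta Z\ge-\tfrac14\|G\|_*^2\qquad\text{and}\qquad\|G(\alpha)\|_*^2\le\|G\|_*^2+2\alpha\,\Delta X\bullet\Delta Z.$$

**Proof.** By (5), the right-hand side of (9) is

$$\Delta X\bullet(\mathcal A^*\Delta y+\Delta Z)-\Delta y^T\mathcal A\Delta X=\Delta X\bullet\Delta Z.$$

It also equals $\|\Delta G+\frac12G\|_*^2-\frac14\|G\|_*^2$, which gives the first inequality. For the second, expand $\|G+\alpha\Delta G\|_*^2$ and use $\alpha^2\le2\alpha$. □

The next lemma uses only the complementarity equation.

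**Lemma 2.** *Let $X,Z\succ0$ satisfy (7a), let $0\le\sigma\le1$, and let (4c) hold with the NT or dual HKM scaling. Then $H_P(XZ)$ has the same eigenvalues as $XZ$, and*

$$\|E\|_2\le\sqrt\nu\left(\tfrac12\nu\mu-\Delta X\bullet\Delta Z\right).$$

*In particular, $2\,\Delta X\bullet\Delta Z\le\nu\mu$.*

**Proof.** Let $\hat X=PXP^T$ and $\hat Z=P^{-T}ZP^{-1}$. For dual HKM we have $\hat X=I$, and for NT we have $\hat X=\hat Z$. Replacing $P$ by $QP$ with $Q$ orthogonal only conjugates $\hat X$, $\hat Z$ and the values of $H_P$ by $Q$. We may thus assume that $\hat X=\operatorname{diag}(x_i)$ and $\hat Z=\operatorname{diag}(z_i)$. Then $PXZP^{-1}=H_P(XZ)=\operatorname{diag}(\lambda_i)$ with $\lambda_i=x_iz_i$, which proves the first claim.

Put $U=P\Delta XP^T$ and $V=P^{-T}\Delta ZP^{-1}$. Then $E$ is the symmetric part of $UV$, and $U\bullet V=\Delta X\bullet\Delta Z$. Entry $(i,j)$ of (4c) reads

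$$\tfrac12(z_i+z_j)U_{ij}+\tfrac12(x_i+x_j)V_{ij}=\begin{cases}\sigma\mu-\lambda_i&\text{if }i=j,\\0&\text{otherwise.}\end{cases}$$

Divide by $\frac12\sqrt{(x_i+x_j)(z_i+z_j)}$, square, and sum over $i$ and $j$. With $d_{ij}:=(z_i+z_j)/(x_i+x_j)$, this gives

$$T+2\,\Delta X\bullet\Delta Z=\sum_i\frac{(\sigma\mu-\lambda_i)^2}{\lambda_i},\qquad T:=\sum_{i,j}\left(d_{ij}U_{ij}^2+\frac{V_{ij}^2}{d_{ij}}\right). \tag{10}$$

Since $\lambda_i\ge\gamma_C\mu$ and $\sum_i\lambda_i=n\mu$, the sum over $i$ is at most

$$n\mu\,(\sigma^2/\gamma_C-2\sigma+1)\le n\mu\,(\sigma/\gamma_C+1-\sigma)\le\nu\mu.$$

For NT, $d_{ij}=1$. For dual HKM, $d_{ij}=\frac12(\lambda_i+\lambda_j)\in[\gamma_C\mu,\,n\mu]$. In both cases $\max d_{ij}/\min d_{ij}\le\nu$. The arithmetic-geometric mean inequality then gives

$$\|E\|_2\le\|U\|\,\|V\|\le\tfrac12\sqrt\nu\,T,$$

and (10) completes the proof. □

The same computations show that (4) has a unique solution. For the homogeneous system, (5) and (9) give $\Delta X\bullet\Delta Z=\rho\|\Delta X\|^2+\delta\|\Delta y\|^2$, while (10) becomes $T+2\,\Delta X\bullet\Delta Z=0$. Hence the direction vanishes, and the system is square.

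We now treat all the step conditions together. Define

$$\eta:=\min\left\{\beta-\sigma_{\max},\ \tfrac12\sigma_{\min}(1-\gamma_C),\ \tfrac12\sigma_{\min}(1-1/\bar\gamma_C)\right\}\in(0,1).$$

**Lemma 3.** *In the fixed variant, every $\alpha\in(0,1]$ with $\alpha\|E\|_2\le\eta\mu$ is admissible.*

**Proof.** Let $M:=\sigma I+\alpha E/\mu$ and $t:=\operatorname{tr}(M)/n$. By (4c),

$$H_P(X(\alpha)Z(\alpha))=(1-\alpha)H_P(XZ)+\alpha\mu M,\qquad\mu(\alpha)=(1-\alpha+\alpha t)\mu.$$

The eigenvalues of $M$ and their mean $t$ lie in $[\sigma-\eta,\sigma+\eta]\subset(0,\beta]$. Moreover,

$$\frac{\sigma-\eta}{\sigma+\eta}\ge1-\frac{2\eta}{\sigma_{\min}}\ge\max\{\gamma_C,\ 1/\bar\gamma_C\}.$$

Hence $\gamma_CtI\preceq M\preceq\bar\gamma_CtI$. Combining this with (7a) at $w$ yields

$$0\prec\gamma_C\mu(\alpha)I\preceq H_P(X(\alpha)Z(\alpha))\preceq\bar\gamma_C\mu(\alpha)I. \tag{11}$$

The same holds for every smaller step. A matrix with positive definite symmetric part is nonsingular, so neither $X(\cdot)$ nor $Z(\cdot)$ becomes singular on $[0,\alpha]$. Both therefore remain positive definite.

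The eigenvalues of $PX(\alpha)Z(\alpha)P^{-1}$ are then real, and each is a Rayleigh quotient of the symmetric part of that matrix. Thus (11) implies (7a) at $w(\alpha)$.

Next, $t\le\beta$ gives (8). Finally, (6) shows that the step multiplies $G-(\rho S,\delta r)$ by $1-\alpha$, while $\mu(\alpha)\ge(1-\alpha)\mu$. So (7b) is preserved. □

Inequality (11) is the centrality test (53) of [DGO12] with $P$ held at its current value. Our analysis therefore also applies if Step 2 uses that test.

### 5.2 Passing to the limit

Two elementary facts remain to be recorded.

**Lemma 4.** *Let $X_k,Z_k\succ0$, and take all limits along one infinite index set.*

1. *If $X_k\to\bar X$ and $p_k\to\bar p$, then $\bar X\succeq0$ and $\mathcal A\bar X=b-\bar p$.*
2. *If $Z_k\to\bar Z$ and $R_k\to\bar R$, then $\bar Z\succeq0$ and $\mathcal A^*\bar y+\bar Z=C+\bar R$ for some $\bar y$.*
3. *If both hypotheses hold and $\mu_k\to0$, then $(\bar X,\bar y,\bar Z)$ is a primal-dual solution for the data $(C+\bar R,\ b-\bar p)$.*

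**Proof.** The semidefinite cone and the range of $\mathcal A^*$ are closed, and $\bar X\bullet\bar Z=\lim n\mu_k$. □

**Lemma 5.** *Let $a_{k+1}=(1-\alpha_k)a_k+e_k$, where $0<\alpha^*\le\alpha_k\le1$ for all $k\ge k_0$. If $\{e_k\}$ is bounded, so is $\{a_k\}$. If $e_k\to0$, then $a_k\to0$.*

**Proof.** For $k\ge j\ge k_0$, induction gives

$$\|a_k\|\le(1-\alpha^*)^{k-j}\|a_j\|+\sup_{i\ge j}\|e_i\|/\alpha^*.\qquad\square$$

## 6 Convergence with fixed regularization parameters

Define

$$\Phi_k:=\|G_k\|_*^2+\frac{\nu}{1-\beta}\,\mu_k.$$

Theorem 2 of [DGO12] states that $\mu_k\to0$ if $\{(r_k,S_k,Z_k)\}$ is bounded. The following theorem removes that assumption and supplies a rate.

**Theorem 1.** *Let the fixed variant generate $\{w_k\}$. Then $\{\Phi_k\}$ is nonincreasing, $\{(r_k,S_k)\}$ is bounded, and*

$$\mu_k\le\frac{\sqrt\nu\,\Phi_0}{(1-\beta)\,\eta\,k}\qquad(k\ge1).$$

**Proof.** Lemma 1, Lemma 2 and (8) give

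$$\|G_{k+1}\|_*^2-\|G_k\|_*^2\le2\alpha_k\,\Delta X_k\bullet\Delta Z_k\le\nu\alpha_k\mu_k\le\frac{\nu}{1-\beta}(\mu_k-\mu_{k+1}).$$

Thus $\Phi_{k+1}\le\Phi_k$. In particular $\{G_k\}$ is bounded, and by (7b) so is $\{(r_k,S_k)\}$.

The same two lemmas give

$$\|E_k\|_2\le\sqrt\nu\left(\tfrac12\nu\mu_k+\tfrac14\|G_k\|_*^2\right)\le\sqrt\nu\,\Phi_0.$$

The number $\eta\mu_k/(\sqrt\nu\,\Phi_0)$ is at most $1$ because $\mu_k\le\Phi_0$. By Lemma 3 it is admissible, so $\alpha_k$ is at least as large.

With $c:=(1-\beta)\eta/(\sqrt\nu\,\Phi_0)$, condition (8) now gives $\mu_{k+1}\le\mu_k-c\mu_k^2$. Hence $1/\mu_{k+1}\ge1/\mu_k+c$, and $\mu_k\le1/(ck)$. □

We can now describe the limit points.

**Theorem 2.** *Let the fixed variant generate $\{w_k\}$, and let $\mathcal K\subseteq\mathbb N$ be infinite.*

i. *If $\{r_k\}_{\mathcal K}\to\hat r$, every limit point of $\{X_k\}_{\mathcal K}$ is feasible for (1) with $b$ replaced by $b-\delta\hat r$.*

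ii. *If $\{S_k\}_{\mathcal K}\to\hat S$, every limit point of $\{Z_k\}_{\mathcal K}$, together with some $y$, is feasible for (2) with $C$ replaced by $C+\rho\hat S$.*

iii. *If both hypotheses hold, every limit point of $\{(X_k,Z_k)\}_{\mathcal K}$ determines a primal-dual solution of (1)–(2) with data $(C+\rho\hat S,\ b-\delta\hat r)$.*

**Proof.** By Theorem 1 and (7b), we have $\mu_k\to0$, $p_k-\delta r_k\to0$ and $R_k-\rho S_k\to0$. Apply Lemma 4. □

Part iii is Theorem 3 of [DGO12]. Taking $\hat r=0$, $\hat S=0$, or both gives the three parts of their Theorem 4. In each case their boundedness hypothesis has been dropped. Their Corollary 2 also follows.

**Corollary 1.** *Let the fixed variant generate $\{w_k\}$. Suppose that $\alpha_k\ge\alpha^*>0$ for all large $k$, and that $\{(X_k,y_k,Z_k)\}$ has exactly one limit point. Then the sequence converges to that point, which is a primal-dual solution of (1)–(2).*

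**Proof.** Since $\{G_k\}$ is bounded, (6a) shows that the increments of $X_k$ and $y_k$ are bounded. So are those of $Z_k=C+R_k-\mathcal A^*y_k$.

The sequence visits the unit ball around its limit point infinitely often. If it also left that ball infinitely often, the points just after the exits would be bounded and would produce a second limit point. The sequence is therefore bounded, and hence convergent.

Its increments then tend to zero, so (6a) and Lemma 5 give $G_k\to0$. Also $\mu_k\to0$ by Theorem 1. The limit is thus feasible and has zero duality gap. □

## 7 Convergence with decreasing regularization parameters

The last result is Theorem 5 of [DGO12]. Since the steplengths are bounded below by hypothesis, only Section 5.2 is needed. We include a proof that $\{(r_k,S_k)\}$ is bounded, which is asserted there without argument.

**Theorem 3.** *Let the decreasing variant generate $\{w_k\}$, and suppose that $\alpha_k\ge\alpha^*>0$ for all large $k$. Then every limit point of $\{(X_k,Z_k)\}$ determines a primal-dual solution of (1)–(2). If $\{(X_k,Z_k)\}$ is bounded, then the whole sequence $\{w_k\}$ is bounded.*

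**Proof.** By (8), $\mu_k\to0$. By (6b) and (7c),

$$\rho_k\|X_{k+1}-X_k\|\le\rho_k\|S_{k+1}\|+\rho_k\|S_k\|\le\gamma_S(\mu_{k+1}/\kappa_\rho+\mu_k)\to0.$$

In the same way, $\delta_k\|y_{k+1}-y_k\|\to0$. Hence $G_k\to0$ by (6a) and Lemma 5, and Lemma 4 gives the first claim.

Now let $\{(X_k,Z_k)\}$ be bounded, and let $L$ be the range of $\mathcal A$. Since $b=\lim\mathcal AX_k\in L$, equation (4b) gives $\Delta y_k\in L$. Thus $y_k-y_0\in L$ for all $k$.

The map $\mathcal A^*$ is injective on $L$, and $\mathcal A^*y_k=C+R_k-Z_k$ is bounded. So $\{y_k\}$ is bounded. The increments of $X_k$ and $y_k$ are therefore bounded, and (6b) and Lemma 5 show that $\{(S_k,r_k)\}$ is bounded. □

## 8 Discussion and future research

The proof of Theorem 1 uses the maximality of $\alpha_k$ only to compare it with one explicit steplength. Any linesearch that returns an admissible step of at least a fixed fraction of that value gives the same rate, with a different constant.

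The rate concerns the duality measure alone. In Theorem 2(iii), the perturbation satisfies

$$\rho\|\hat S\|^2+\delta\|\hat r\|^2\le\Phi_0,$$

but it need not vanish, since (1) may be infeasible. Nor do we claim that $\{(X_k,Z_k)\}$ always has a limit point.

Corollary 1 and Theorem 3 retain the steplength hypothesis of [DGO12]. It would be useful to find conditions on the data that guarantee it.
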